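# “Probabilities of Causation” from Proxy Covariates When the Outcome Is Rare: Lower Bounds and Optimal Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Case–control studies are designed for rare outcomes. Shingaki, Yoshida and Kuroki [2026] showed that they identify probabilities of causation without monotonicity, given (i) two proxy covariates or (ii) a proxy covariate and an instrumental variable (IV). This paper determines how accurately these probabilities can be estimated from $n_1$ cases and $n_0$ controls when the outcome has prevalence $\pi$. We assume finite covariates, fixed positivity and nondegeneracy margins, and non-immune potential outcome types whose probabilities are of order $\pi$.

With two proxies or a binary IV, the optimal mean squared error for the probability of necessity (PN) is of order $\min\{1,\,1/n_1+1/(\pi^2n_0)\}$, even when $\pi$ is known. In these settings, selecting subjects on their observed variables improves on random sampling by at most a constant factor. With an IV taking three or more values, $\pi^2n_0$ is replaced by $\pi^2n_0+\kappa^2\min(n_0,n_1)$, where $\kappa$ is explicit and generically positive. For fixed $\kappa>0$, the required sample size therefore stays bounded as $\pi\to0$. This gain extends neither to the relative errors of the other two probabilities of causation nor to the PN of an exposure with three or more values.

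## 1 INTRODUCTION

A case–control study samples subjects with and without an outcome separately. Its main attraction is economy. A fixed number of cases and controls estimates an odds ratio to a given precision however small the prevalence $\pi$ is, and this odds ratio approximates the risk ratio [Cornfield, 1951]. A random sample needs order $1/\pi$ subjects merely to contain enough cases.

It is natural to ask whether the same economy is available for the probability of necessity (PN), the probability of sufficiency (PS), and the probability of necessity and sufficiency (PNS) [Tian and Pearl, 2000, Pearl, 2009]. Under monotonicity assumptions, Jun and Lee [2024] bounded relative and attributable risks from case–control data. Assuming monotonicity and no unmeasured confounding, Sui et al. [2026] obtained efficient estimators of the PN, together with an approximation that does not use $\pi$ and has error $O(\pi)$.

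Proxy covariates offer a way to avoid both assumptions [Shingaki and Kuroki, 2021]. Shingaki et al. [2026] proved that two proxies identify the PN and the PS in a case–control study. When one proxy is replaced by an instrumental variable (IV), they also recovered $\pi$ and the PNS. Evans and Didelez [2015] had earlier used marginal independence to undo selection of this kind.

These results, however, do not say how the required sample size depends on $\pi$. To our knowledge, no lower bound is available for the proxy models. This paper gives matching lower and upper bounds at every law that satisfies the quantitative positivity and nondegeneracy conditions stated below. For a fixed small error, the necessary and sufficient number of controls has the following order.

| Covariates | PN | PS, relative error | PNS, relative error |
|---|---|---|---|
| Two proxies | $\pi^{-2}$ | $\pi^{-2}$ | not identified in general |
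| Proxy and binary IV | $\pi^{-2}$ | $\pi^{-2}$ | $\pi^{-2}$ |
| Proxy and IV with three or more values | $(\pi+\kappa)^{-2}$ | $\pi^{-2}$ | $\pi^{-2}$ |

Here $\kappa$ measures how differently the exposure of two potential outcome types responds to the IV.

The table has two consequences. First, with two proxies of the sizes used by Shingaki et al. [2026], their estimator of the PN is already efficient, and the case–control design brings almost no gain. The best allocation improves on random sampling by a factor of only $1+O(\pi)$, and equal allocation is about twice as bad as random sampling. Second, a third value of the IV can remove the dependence on prevalence. We give a formula for this setting that uses the controls only through the distribution of the IV.

We use the two-point method [Tsybakov, 2009] and moduli of continuity [Donoho and Liu, 1991]. It is known that a mixture component of weight $\pi$ can take order $\pi^{-2}$ observations to locate [e.g., Gadat et al., 2020]. Here that component is abundant among the cases, and the question is when they can be used to avoid this cost. All proofs are in the Supplementary Material.

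## 2 PRELIMINARIES

Let $X\in\{x_0,x_1\}$ be the exposure and $Y=Y_X\in\{y_0,y_1\}$ the outcome. The potential outcome type $U=(Y_{x_1},Y_{x_0})$ takes four values: doomed, $u_1=(y_1,y_1)$; causative, $u_2=(y_1,y_0)$; preventive, $u_3=(y_0,y_1)$; and immune, $u_4=(y_0,y_0)$. Write $p_j=p(u_j)$ and $\pi=p(y_1)$. Then
$$\mathrm{PN}=p(u_2\mid x_1,y_1),\qquad \mathrm{PS}=p(u_2\mid x_0,y_0),\qquad \mathrm{PNS}=p_2 .$$

The covariates $Z$ and $W$ take $r\ge2$ and $d\ge3$ values. As in Shingaki et al. [2026], who take $(r,d)=(2,3)$, we assume that $W$ is independent of $(X,Z)$ given $U$:
$$p(u_j,x,z,w)=a_j(x,z)\,q_j(w),\qquad q_j(w)=p(w\mid u_j). \tag{1}$$
We denote such a law by $\theta$. Let $P_k$ be the distribution of $(X,Z,W)$ given $y_k$. The data are independent samples of sizes $n_1\ge1$ from $P_1$ and $n_0\ge1$ from $P_0$.

Each pair $(x,y)$, called a cell, contains two types $u_i$ and $u_j$:

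| Cell | $(x_1,y_1)$ | $(x_0,y_1)$ | $(x_0,y_0)$ | $(x_1,y_0)$ |
|---|---|---|---|---|
| $(i,j)$ | $(1,2)$ | $(1,3)$ | $(4,2)$ | $(4,3)$ |

The distribution of $W$ given $(x,y,z)$ is therefore
$$\mu_{xy}(z)=q_i+s_{xy}(z)(q_j-q_i),\qquad s_{xy}(z)=p(u_j\mid x,y,z). \tag{2}$$
As $z$ varies, each cell reveals the line through $q_i$ and $q_j$. The formulas of Shingaki et al. [2026] recover $q_1,\dots,q_4$ by intersecting these lines.

Fix a margin $\delta>0$, and let $\|\cdot\|$ be the Euclidean norm.

**Condition 1** *We have $0<\pi\le1/2$, $p_4\ge\delta$, and $p_j\ge\delta\pi$ for $j=1,2,3$. All probabilities $p(x,z\mid u_j)$ and $q_j(w)$ are at least $\delta$.*

**Condition 2** *Any three of $q_1,\dots,q_4$ form a triangle whose heights are at least $\delta$.*

**Condition 3** *In each cell, the distributions of $Z$ given $(x,u_i)$ and given $(x,u_j)$ are at distance at least $\delta$.*

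Let $\mathcal M(\delta)$ be the class of laws (1) that satisfy Conditions 1–3. Every positive law with $\pi\le1/2$ that satisfies the two-proxy conditions of Shingaki et al. [2026] belongs to some $\mathcal M(\delta)$. Scaling down $p_1,p_2,p_3$ by a common factor preserves all three conditions. Thus the proxies remain equally informative about $U$ as the outcome becomes rare.

Condition 1 gives $p_j\le\pi/\delta$ for $j\le3$. The PS and the PNS are therefore of order $\pi$, and we measure their errors relative to $\pi$. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $(\delta,r,d)$.

We say that a parameter $\psi$ has **local risk at least $\rho$ at $\theta$ in a class $\mathcal M$** if some $\theta'\in\mathcal M$ with the same prevalence satisfies
$$\max_{\vartheta\in\{\theta,\theta'\}}E_\vartheta\{\widehat\psi-\psi(\vartheta)\}^2\ge\rho\quad\text{for every estimator }\widehat\psi .$$
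Such a bound holds even when $\pi$ is known. Our rates have the form
$$\rho(\kappa)=\min\left\{1,\ \frac1{n_1}+\frac1{\pi^2n_0+\kappa^2\min(n_0,n_1)}\right\}. \tag{3}$$

## 3 LOWER BOUNDS

### 3.1 TWO PROXY COVARIATES

The cases determine $q_1$ and the line on which $q_2$ lies. They do not determine the position of $q_2$ on that line. Put
$$t_-=1-\min_w\frac{q_2(w)}{q_1(w)},\qquad t_+=\frac1{\max_z s_{x_1y_1}(z)} .$$
For $t_-<t<t_+$, define $\theta_t$ by making the following replacements in $\theta$:
$$q_2'=q_1+\frac{q_2-q_1}{t},\qquad a_2'(x_1,z)=t\,a_2(x_1,z),\qquad a_1'(x_1,z)=a_1(x_1,z)-(t-1)a_2(x_1,z). \tag{4}$$

**Lemma 1** *Let $\theta$ be a positive law of the form (1). Then $\theta_t$ is a positive law with the same $\pi$ and the same $P_1$, and $\mathrm{PN}(\theta_t)=t\,\mathrm{PN}(\theta)$. The control distribution changes only at $x_0$, where*
$$P_0'(x_0,z,w)-P_0(x_0,z,w)=(1-1/t)\,p(u_2,z\mid y_0)\,\{q_1(w)-q_2(w)\}. \tag{5}$$

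The right-hand side of (5) is of order $\pi$, which accounts for the second term in the following bound.

**Theorem 1** *At every $\theta\in\mathcal M(2\delta)$, both $\mathrm{PN}$ and $\mathrm{PS}/\pi$ have local risk in $\mathcal M(\delta)$ at least*
$$c\,\rho(0)=c\min\left\{1,\ \frac1{n_1}+\frac1{\pi^2n_0}\right\}.$$

We can also describe what remains learnable when $\pi^2n_0$ is small. Let $\bar\mu$ be the distribution of $W$ among exposed cases. The values $\mathrm{PN}(\theta_t)$ fill the interval with endpoints
$$\underline{\mathrm{PN}}=1-\min_w\frac{\bar\mu(w)}{q_1(w)},\qquad \overline{\mathrm{PN}}=\frac{\|\bar\mu-q_1\|}{\max_z\|\mu_{x_1y_1}(z)-q_1\|}. \tag{6}$$

**Corollary 1** *Let $\theta\in\mathcal M(\delta)$.*

*(i) With at most one exception, every $\theta_t$ satisfies Conditions 1–3 with some positive margin.*

*(ii) If a confidence set for the PN has coverage at least $1-\alpha$ at every $\theta_t$, its expected length under $\theta$ is at least $(1-\alpha-C\pi\sqrt{n_0})(\overline{\mathrm{PN}}-\underline{\mathrm{PN}})$.*

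*(iii) Both endpoints can be estimated from the cases alone with mean squared error at most $C/n_1$.*

The endpoints (6) are mixture bounds of the kind studied by Henry et al. [2014], with one component known. Part (ii) follows the reasoning used for weak identification [Dufour, 1997]. Although the PN is point identified, a study with $n_0\ll\pi^{-2}$ can essentially report only this interval.

### 3.2 A PROXY COVARIATE AND AN INSTRUMENTAL VARIABLE

Write $g(z)=p(z)$ and $e_j(z)=p(x_1\mid z,u_j)$.

**Condition 4** *$Z$ is independent of $U$, and $e_3(Z)$ has standard deviation at least $\delta$.*

The second requirement says that the IV is relevant for the preventive type. Let $\mathcal M_{\mathrm{IV}}(\delta)$ be the class of laws (1) that satisfy Conditions 1–4. Define $\kappa\ge0$ by
$$\kappa^2=\min_{b_0,b_1}E\{e_2(Z)-b_0-b_1e_3(Z)\}^2 . \tag{7}$$
For a binary IV, $\kappa=0$. For $r\ge3$, we have $\kappa>0$ unless $e_2$ lies in the two-dimensional subspace spanned by $1$ and $e_3$.

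The change (4) reclassifies some doomed cases as causative, and this usually destroys the independence of $Z$ and $U$. A second change, between doomed and preventive cases, can partly restore it. The quantity $\kappa$ measures the part that cannot be restored.

**Theorem 2** *At every $\theta\in\mathcal M_{\mathrm{IV}}(2\delta)$, the following hold in $\mathcal M_{\mathrm{IV}}(\delta)$.*

*(i) The PN has local risk at least $c\,\rho(\kappa)$. The competing law can be chosen with $\kappa/2\le\kappa'\le2\kappa$.*

*(ii) Both $\mathrm{PS}/\pi$ and $\mathrm{PNS}/\pi$ have local risk at least $c\,\rho(0)$, whatever the value of $\kappa$.*

### 3.3 EXPOSURES WITH MORE THAN TWO VALUES

In this subsection only, $X$ takes $m\ge2$ values. A type is the set $S$ of exposure values under which the outcome occurs. The doomed type $D$ is the set of all values. We retain (1) and the independence of $Z$ and $U$. In Condition 1, the empty set plays the role of $u_4$, and the nonempty sets play the roles of $u_1,u_2,u_3$.

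**Theorem 3** *(i) Let $\psi=E\{\varphi(U)\mid x_1,y_1\}$, where $\varphi$ is not constant on $\{S:x_1\in S\ne D\}$. At every law satisfying Condition 1 with margin $2\delta$, $\psi$ has local risk at least $c\min\{1,1/(\pi^2n_0)\}$ among the laws with margin $\delta$. Here $c$ also depends on $m$ and $\varphi$.*

*(ii) Consider the positive laws for which the vectors $q_S$, $S\ne\emptyset$, are linearly independent, and the functions $z\mapsto p(x\mid z,S)$, indexed by the pairs $x\in S$, are linearly independent. Among these laws, $P_1$ and $g$ determine $p(D\mid x_1,y_1)$.*

The parameters not covered by (i) are exactly the affine functions of the doomed fraction in (ii). For $m=2$, the PN is one minus that fraction. For $m\ge3$, the probability $p(Y_{x_0}=y_0\mid x_1,y_1)$ distinguishes $\{x_1\}$ from $\{x_0,x_1\}$. It therefore requires at least order $\pi^{-2}$ controls, however many values the IV takes.

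## 4 ESTIMATION

### 4.1 ATTAINING THE LOWER BOUNDS

The upper bounds rest on a quantitative form of identification.

**Lemma 2** *Let $\theta,\theta'\in\mathcal M(\delta)$, with possibly different prevalences $\pi,\pi'$. Put $\eta_k=\|P_k-P_k'\|$ and $\zeta=\eta_1+\eta_0/\pi$. Then*
$$\|q_1-q_1'\|\le C\eta_1,\qquad |\mathrm{PN}-\mathrm{PN}'|\le C\zeta,\qquad |\mathrm{PS}-\mathrm{PS}'|\le C\pi\zeta .$$
*If both laws belong to $\mathcal M_{\mathrm{IV}}(\delta)$, then also*
$$|\pi-\pi'|+|\mathrm{PNS}-\mathrm{PNS}'|\le C\pi\zeta,\qquad \kappa\,|\mathrm{PN}-\mathrm{PN}'|\le C(\eta_0+\eta_1).$$

Let $\widehat P_k$ be the empirical distributions, and put
$$Q(\vartheta)=n_1\|P_1(\vartheta)-\widehat P_1\|^2+n_0\|P_0(\vartheta)-\widehat P_0\|^2 .$$
Choose $\widehat\theta$ in the assumed class with $Q(\widehat\theta)\le\inf Q+1$, and estimate each parameter by its value at $\widehat\theta$. This estimator uses $\delta$, but it uses neither $\pi$ nor $\kappa$.

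**Theorem 4** *(i) If the class is $\mathcal M(\delta)$, then at each of its laws*
$$E(\widehat{\mathrm{PN}}-\mathrm{PN})^2\le C\rho(0),\qquad E(\widehat{\mathrm{PS}}-\mathrm{PS})^2\le C\pi^2\rho(0).$$
*(ii) If the class is $\mathcal M_{\mathrm{IV}}(\delta)$, then at each of its laws*
$$E(\widehat{\mathrm{PN}}-\mathrm{PN})^2\le C\rho(\kappa),$$
*and the estimators of the PS, the PNS and $\pi$ have mean squared error at most $C\pi^2\rho(0)$.*

Thus Theorems 1 and 2 are sharp up to constants, simultaneously in $n_0$, $n_1$, $\pi$ and $\kappa$. For fixed $\kappa>0$, the PN has mean squared error of order $1/n_0+1/n_1$ at every prevalence.

### 4.2 A RARE-OUTCOME FORMULA FOR THE PN

The gain from a third IV value can be seen in closed form. Recall that $q_1$ is the intersection of the two lines observed among the cases. For $k=0,1$, put
$$\nu_k(z)=\frac{p(z,w\mid x_k,y_1)-p(z\mid x_k,y_1)\,q_1(w)}{p(w\mid x_k,y_1)-q_1(w)},$$
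where $w$ is any value for which the denominator is nonzero.

**Theorem 5** *Let $\theta\in\mathcal M_{\mathrm{IV}}(\delta)$ and $\kappa>0$. The linear equations*
$$p(z\mid y_1)=b\,p(z\mid y_0)+b_1\nu_1(z)+b_0\nu_0(z)\quad\text{for all }z \tag{8}$$
*have a unique solution $(b,b_1,b_0)$, and*
$$\frac{b_1}{p(x_1\mid y_1)}=\frac{\mathrm{PN}}{1-p_1},\qquad\text{where } p_1\le\pi .$$

The left-hand side therefore approximates the PN with relative error at most $\pi/(1-\pi)$. It does not require $X$ or $W$ to be measured on the controls. It has the same order of error as the approximation of Sui et al. [2026], with the proxy and the IV taking the place of monotonicity and unconfoundedness. The idea of comparing the cases with the population distribution of an IV appears in Bowden and Vansteelandt [2011], for structural mean models.

### 4.3 CHOOSING THE DESIGN

Consider designs that observe $N$ subjects in turn. Before each draw, the investigator chooses a nonnegative, nonzero weight $\sigma(x,y,z,w)$, possibly using earlier observations. The next subject is drawn from the distribution proportional to $\sigma(x,y,z,w)\,p(x,y,z,w)$. This includes random, case–control, matched and stratified sampling.

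**Corollary 2** *In the setting of Theorem 2, or of Theorem 1 with $\kappa$ read as $0$, every such design has local risk for the PN at least*
$$c\min\left\{1,\frac1{N(\pi^2+\kappa^2)}\right\}.$$
*Equal numbers of cases and controls attain this order. Under random sampling, the optimal order is $\min\{1,1/(N(\pi^2+\pi\kappa^2))\}$.*

Hence random sampling is optimal up to a constant when $\kappa\le\pi$. When $\kappa$ is at least of order $\sqrt\pi$, case–control sampling saves the familiar factor $1/\pi$ in sample size.

For two proxies with $(r,d)=(2,3)$, the constants can also be found. Define $h\in\mathbb R^3$ by $h\cdot q_1=1$ and $h\cdot q_2=h\cdot q_4=0$. With $s_l=s_{x_0y_0}(z_l)$, put
$$\lambda_1=\frac{1-s_2}{s_1-s_2},\qquad \lambda_2=\frac{1-s_1}{s_2-s_1}.$$

**Theorem 6** *Fix $\theta\in\mathcal M(\delta)$ with $(r,d)=(2,3)$, and let $n_0,n_1\to\infty$ in fixed proportion. Estimate the PN by intersecting the sample lines, which gives the estimator of Shingaki et al. [2026] wherever their formulas are defined. This estimator is asymptotically efficient in the two-proxy model. Its asymptotic variance is $V_1/n_1+V_0/n_0$, where $V_1\le C$ and*
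$$V_0=\mathrm{PN}^2\sum_{l=1}^2\lambda_l^2\,\frac{E\{h(W)^2\mid x_0,y_0,z_l\}}{p(x_0,z_l\mid y_0)}\ \ge\ \frac c{\pi^2}. \tag{9}$$
*For the same total size, the asymptotic variance under random sampling is at most $1+C\pi$ times that under the best case–control allocation. The asymptotic variance under equal allocation is $2+O(\pi)$ times that under random sampling.*

## 5 NUMERICAL EXAMPLE

We evaluate these formulas at the parameters in Table 1 of Shingaki et al. [2026]. There $Z$ is uniform and independent of $U$, and the remaining conditional probabilities are as follows.

| Type | $q_j$ | $e_j$ |
|---|---|---|
| $u_1$ | $(0.70,0.20,0.10)$ | $(0.70,0.30)$ |
| $u_2$ | $(0.15,0.05,0.80)$ | $(0.15,0.85)$ |
| $u_3$ | $(0.50,0.40,0.10)$ | $(0.50,0.50)$ |
| $u_4$ | $(0.10,0.20,0.70)$ | $(0.10,0.90)$ |

We vary only the prevalence, by taking $(p_1,p_2,p_3)=(1,7,1)\pi/5$. Their experiment has $\pi=5/16$, and $\mathrm{PN}=7/8$ for every $\pi$. Here $h=(5,1,-1)/3.6$, and (9) becomes
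$$V_0=\frac{(1-\pi)(6120+5728\pi)}{829.44\,\pi^2}.$$
At $\pi=5/16$ and $n_0=50{,}000$, this gives $\sqrt{V_0/n_0}=0.037$. Their simulated standard error is $0.038$, so the controls account for nearly all of it. With unlimited cases, an asymptotic standard error of $0.05$ requires $400V_0$ controls:

| $\pi$ | $5/16$ | $0.1$ | $0.01$ | $0.001$ |
|---|---|---|---|---|
| Controls | $2.7\times10^4$ | $2.9\times10^5$ | $2.9\times10^7$ | $3.0\times10^9$ |

The interval (6), which needs no controls, is $(0.688,0.919)$ at every prevalence. These calculations treat $Z$ as a proxy, as their estimator of the PN does. Theorem 2 does not apply to this law, because $e_3$ is constant.

Now let $Z$ be uniform on three values. Append the entry $0.5$ to $e_1$, $e_2$ and $e_4$, and take $e_3=(0.3,0.3,0.9)$. Conditions 1–4 then hold with one margin for all $\pi\le5/16$, and $\kappa=0.35\sqrt{2/3}\approx0.29$. Theorem 5 returns $(7/8)/(1-\pi/5)$. By Theorem 4, the sample size needed for any given precision stays bounded as $\pi\to0$.

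## 6 DISCUSSION

Identification by two proxies relies on the few controls who would have developed the outcome had they been exposed. Recruiting more cases supplies no more of these subjects. An IV with $\kappa>0$ offers another route to the PN, because its distribution among the cases is a mixture of three distinguishable components. Dichotomizing such an IV closes this route whenever the resulting law satisfies Conditions 1–4.

Several restrictions should be kept in mind. We have not determined how the constants depend on $(\delta,r,d)$, and we do not treat an IV that is irrelevant for the preventive type. The exponent $2$ uses the lower bound on $q_4$. Without that bound, (5) still shows that distinguishing $\theta$ from a fixed $\theta_t$ takes at least order $1/p(u_2\mid y_0)$ controls, whatever the proxies are. Finally, the upper bounds inherit the strong assumption (1). The lower bounds remain valid in every larger model.

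---

# Supplementary Material

## A PROOFS

Primes refer to a competing law. Entries that are not mentioned in a construction are unchanged. Under Condition 1, the entries of $a_1,a_2,a_3$ lie between $c\pi$ and $C\pi$. The entries of $a_4$, $P_0$ and $P_1$ are at least $c$.

### A.1 PROOF OF LEMMA 1

The inequality $t>t_-$ gives $q_2'>0$, and $t<t_+$ gives $a_1'>0$. The vector $q_2'$ sums to one. At each $(x_1,z)$,
$$a_1'q_1+a_2'q_2'=\{a_1-(t-1)a_2\}q_1+ta_2q_1+a_2(q_2-q_1)=a_1q_1+a_2q_2 .$$
Hence $\pi$ and $P_1$ are unchanged, while $p(u_2,x_1)$ is multiplied by $t$. Among the controls, only the term $a_2(x_0,z)q_2$ changes. Since $q_2'-q_2=(1-1/t)(q_1-q_2)$, equation (5) follows. ∎

### A.2 A TWO-POINT BOUND

Call $\theta'$ an *$\varepsilon$-perturbation* of $\theta$ if $\pi'=\pi$ and all entrywise ratios $a_j'/a_j$ and $q_j'/q_j$ are $1+O(\varepsilon)$. The ratios $p_j/\pi$ for $j\le3$, and the other quantities bounded below in Conditions 1–4, then change by $O(\varepsilon)$. Thus there is a constant $\varepsilon_0$ such that $\theta\in\mathcal M(2\delta)$ and $\varepsilon\le\varepsilon_0$ imply $\theta'\in\mathcal M(\delta)$. The same holds for the IV classes if $Z$ and $U$ remain independent.

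**Lemma 3** *Suppose that for each $0<\varepsilon\le\varepsilon_0$ the class contains an $\varepsilon$-perturbation with*
$$|\psi'-\psi|\ge c\varepsilon,\qquad\|P_1'-P_1\|\le C\varepsilon\gamma_1,\qquad\|P_0'-P_0\|\le C\varepsilon\gamma_0 .$$
*Then $\psi$ has local risk at least $c\min\{1,(n_1\gamma_1^2+n_0\gamma_0^2)^{-1}\}$.*

We call $(\gamma_1,\gamma_0)$ the *size* of the perturbation.

*Proof.* The Kullback–Leibler divergence is at most the $\chi^2$ divergence, and the entries of $P_k$ are at least $c$. The divergence between the two sampling distributions is therefore at most $C\varepsilon^2(n_1\gamma_1^2+n_0\gamma_0^2)$.

Take $\varepsilon^2$ to be a small constant times the stated minimum, so that this divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. For every estimator,
$$(\widehat\psi-\psi)^2+(\widehat\psi-\psi')^2\ge(\psi-\psi')^2/2 .$$
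Integrating against the minimum of the two sampling distributions shows that the larger of the two risks is at least $(\psi-\psi')^2/8$. ∎

We combine bounds by using $\max\{\min(1,A),\min(1,B)\}\ge\min(1,A+B)/2$.

### A.3 PROOF OF THEOREM 1

Put $t=1+\varepsilon$. We use four $\varepsilon$-perturbations.

**(a)** Take $\theta_t$, which is defined because $t_+\ge1+c$. By Lemma 1, it has size $(0,\pi)$ and multiplies the PN by $t$.

**(b)** Move mass $\varepsilon p(u_1,z)$ from $a_1(x_0,z)$ to $a_1(x_1,z)$. Only cases are affected, so the size is $(1,0)$. The PN becomes $p(u_2,x_1)/\{p(x_1,y_1)+\varepsilon p_1\}$, a change of at least $c\varepsilon$.

**(c)** Move mass $\varepsilon p(u_2,z)$ from $a_4(x_0,z)$ to $a_2(x_0,z)$. Only controls are affected, and the size is $(0,\pi)$. The PNS increases by $\varepsilon p_2\ge c\varepsilon\pi$, and the PS increases by at least as much.

**(d)** Put
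$$q_2'=q_4+\frac{q_2-q_4}{t},\qquad a_2'(x_0,z)=ta_2(x_0,z),\qquad a_4'(x_0,z)=a_4(x_0,z)-\varepsilon a_2(x_0,z).$$
The calculation in A.1 shows that $p(x,y_0,z,w)$ is unchanged. The size is therefore $(1,0)$, and the PS is multiplied by $t$.

Apply Lemma 3 to (a) and (b) for the PN, and to (c) and (d) for $\mathrm{PS}/\pi$. ∎

### A.4 PROOF OF THEOREM 2

Perturbations (b) and (c) preserve the independence of $Z$ and $U$, because the masses moved are proportional to $g(z)$. Perturbation (b) also preserves $\kappa$.

**Part (i).** Perturbation (b) gives the term $1/n_1$. For the other term, put
$$\alpha_2(z)=\frac{p_2e_2(z)}\pi,\qquad \alpha_3(z)=\frac{p_3\{1-e_3(z)\}}\pi . \tag{10}$$
Write $\alpha_2=\beta_0+\beta_1\alpha_3+\xi$, where $\xi$ is orthogonal to $1$ and $\alpha_3$ in $L^2(g)$. Conditions 1 and 4 give $|\beta_0|,|\beta_1|\le C$. By (7), the $L^2(g)$ norm of $\xi$ is $\kappa p_2/\pi$, so $\max_z|\xi(z)|\le C\kappa$.

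Apply (4) with $t_2=1+\varepsilon$. Then apply its analogue in the cell $(x_0,y_1)$, with $u_3$ in place of $u_2$ and with $t_3=1-\varepsilon\beta_1$. Both changes preserve $p(x,y_1,z,w)$. Put
$$p_1'=p_1-\pi\varepsilon\beta_0,\quad p_2'=t_2p_2,\quad p_3'=t_3p_3,\quad p_4'=1-p_1'-p_2'-p_3' .$$
The doomed mass at $z$ is now
$$g(z)\{p_1-\pi\varepsilon\alpha_2(z)+\pi\varepsilon\beta_1\alpha_3(z)\}=g(z)\{p_1'-\pi\varepsilon\xi(z)\}.$$
We make it equal to $p_1'g'(z)$ in one of two ways.

**(e)** Add $\pi\varepsilon g(z)\xi(z)$ to $a_1'(x_1,z)$, and put $g'=g$.

**(f)** Leave $a_1'$ as it is, and put $g'=g\,(1-\pi\varepsilon\xi/p_1')$.

Since $\sum_zg(z)\xi(z)=0$, in both constructions $g'$ is a probability vector and the probabilities $p(x,y_1)$ are unchanged. Complete the law by
$$a_2'(x_0,z)=p_2'g'(z)-a_2'(x_1,z),\qquad a_3'(x_1,z)=p_3'g'(z)-a_3'(x_0,z),$$
$$a_4'(x,z)=p_4'g'(z)\,p(x\mid z,u_4).$$
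Then $\sum_xa_j'(x,z)=p_j'g'(z)$ for every $j$. We have thus obtained an $\varepsilon$-perturbation in which $Z$ is independent of $U$ and $\mathrm{PN}'=(1+\varepsilon)\mathrm{PN}$.

The contributions of $u_2$ and $u_3$ to $P_0$ change by $O(\pi\varepsilon)$, as does $p_4$. In (e), $P_1$ changes by $O(\kappa\varepsilon)$, so the size is $(\kappa,\pi)$. In (f), $P_1$ is unchanged and $g'-g=O(\kappa\varepsilon)$, so the size is $(0,\pi+\kappa)$. Apply Lemma 3 to (e) if $n_1\le n_0$, and to (f) otherwise. This gives the second term of (3).

In (e), the triple $(g,e_2,e_3)$ is unchanged. In (f), $e_2'=e_2g/g'$ and $1-e_3'=(1-e_3)g/g'$, so the triple changes by $O(\kappa\varepsilon)$. Under Conditions 1 and 4, $g$ is bounded below and the minimizing coefficients in (7) are bounded. Hence $\kappa$ is a Lipschitz function of the triple, and $|\kappa'-\kappa|\le C\kappa\varepsilon\le\kappa/2$ for small $\varepsilon_0$.

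**Part (ii).** Perturbation (c) gives the term $1/(\pi^2n_0)$. For the term $1/n_1$, start from (d) and restore independence by changing only case entries. Define $p_4'$ and a probability vector $g'$ by $p_4'g'(z)=\sum_xa_4'(x,z)$. Then $p_4'=p_4-\varepsilon p(u_2,x_0)$ and $g'/g=1+O(\pi\varepsilon)$. Put
$$p_1'=p_1-\varepsilon p(u_2,x_1),\qquad p_2'=tp_2,\qquad p_3'=p_3,$$
so that the four probabilities sum to one. Set
$$a_1'(x,z)=p_1'g'(z)\,p(x\mid z,u_1),$$
$$a_2'(x_1,z)=p_2'g'(z)-a_2'(x_0,z),\qquad a_3'(x_0,z)=p_3'g'(z)-a_3(x_1,z).$$
Now $Z$ is independent of $U$, and $p(x,y_0,z,w)$ is still unchanged. This is an $\varepsilon$-perturbation of size $(1,0)$ that multiplies both the PS and the PNS by $t$. Lemma 3 completes the proof. ∎

### A.5 PROOF OF THEOREM 3

**Part (i).** Let $S=\{x_1\}$. Choose $T\ne D$ with $x_1\in T$ and $\varphi(T)\ne\varphi(S)$, and choose $x^*\notin T$. Put $v(z)=\varepsilon a_S(x_1,z)$ and
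$$q_S'=q_T+\frac{q_S-q_T}{1+\varepsilon}.$$
Move mass $v(z)$ from $a_T(x_1,z)$ to $a_S(x_1,z)$. Move the same mass from $a_S(x^*,z)$ to $a_T(x^*,z)$.

The distribution of $(U,Z)$ is unchanged. Type $S$ occurs among the cases only at $x_1$, and that cell is unchanged by the calculation in A.1. The second move involves only controls. Hence $\pi$ and $P_1$ are unchanged, and $P_0$ changes by $O(\pi\varepsilon)$. Finally,
$$|\psi'-\psi|=\varepsilon\,|\varphi(S)-\varphi(T)|\,p(S\mid x_1,y_1)\ge c\varepsilon .$$
The proof of Lemma 3 applies with size $(0,\pi)$.

**Part (ii).** We have
$$P_1(x,z,\cdot)=g(z)\sum_{S\ni x}\frac{p_S}\pi\,p(x\mid z,S)\,q_S .$$
As $z$ varies, these vectors span the same space as $\{q_S:x\in S\}$. The intersection of these spaces over $x$ is spanned by $q_D$. Thus $P_1$ determines $q_D$.

Consider vectors $f_x\in\mathbb R^d$ that satisfy $\sum_xf_x\cdot P_1(x,z,\cdot)=g(z)$ for all $z$. Divide by $g(z)$ and compare coefficients with $1=\sum_xp(x\mid z,D)$. The equations hold exactly when, for every $x$,
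$$f_x\cdot q_D=\pi/p_D,\qquad f_x\cdot q_S=0\quad(x\in S\ne D).$$
Such vectors exist because the $q_S$ are linearly independent. Every solution gives
$$p(D\mid x_1,y_1)=\frac{E\{f_{x_1}(W)\mid x_1,y_1\}}{f_{x_1}\cdot q_D}.\qquad∎$$

### A.6 PROOF OF LEMMA 2

Put $\omega_1=1$ and $\omega_0=\pi$.

**Step 1: the weights.** Fix a cell $(x,y_k)$ with types $(i,j)$, and drop the cell subscripts in (2). We have
$$\frac{s(z)}{1-s(z)}=\frac{p(u_j,x)}{p(u_i,x)}\cdot\frac{p(z\mid x,u_j)}{p(z\mid x,u_i)} .$$
The first factor lies between $c\omega_k$ and $C\omega_k$. The second lies in $[\delta,1/\delta]$ and has mean one under $p(z\mid x,u_i)$. By Condition 3, it differs from one by at least $\delta/\sqrt r$ at some $z$. Therefore
$$\max_zs(z)\le C\omega_k,\qquad\max_zs(z)-\min_zs(z)\ge c\omega_k,\qquad 1-s(z)\ge c. \tag{11}$$

**Step 2: the vectors $q_j$.** Take two values of $z$ at which $s$ is largest and smallest. By (2) and (11), $q_i$ is an affine combination of the two vectors $\mu(z)$ with coefficients bounded by $C$. Likewise, $q_j$ is an affine combination with coefficients bounded by $C/\omega_k$.

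Each $\mu'(z)$ lies on the line $\ell'$ through $q_i'$ and $q_j'$, and $\|\mu(z)-\mu'(z)\|\le C\eta_k$. Taking the same combinations of the $\mu'(z)$ gives
$$\operatorname{dist}(q_i,\ell')\le C\eta_k,\qquad\operatorname{dist}(q_j,\ell')\le C\eta_k/\omega_k .$$
Each type belongs to two cells. By Condition 2, the two corresponding primed lines meet at an angle whose sine is at least $\delta/\sqrt2$. A point within $\eta$ of both lines is therefore within $C\eta$ of their intersection. Consequently,
$$\|q_1-q_1'\|\le C\eta_1,\qquad\|q_4-q_4'\|\le C\eta_0,\qquad\|q_2-q_2'\|+\|q_3-q_3'\|\le C\zeta .$$

**Step 3: the PN and the PS.** Subtracting the two versions of (2) gives
$$(s-s')(q_j'-q_i')=(\mu-\mu')-(1-s)(q_i-q_i')-s(q_j-q_j').$$
Hence $|s-s'|\le C(\eta_k+\omega_k\zeta)\le C\omega_k\zeta$. It follows that
$$|p(u,x,z\mid y_k)-p'(u,x,z\mid y_k)|\le C\omega_k\zeta\quad\text{for all }u,x,z. \tag{12}$$
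Since $p(x\mid y_k)$ and $p'(x\mid y_k)$ are at least $c$, the bounds for the PN and the PS follow.

**Step 4: the prevalence and the PNS.** Now assume Condition 4. Since $g(z)=p(z\mid u_4,y_0)$, equation (12) gives $\|g-g'\|\le C\pi\zeta$. Put
$$o=\frac\pi{1-\pi},\quad v=\frac{p_3}{1-\pi},\quad A(z)=p(u_3,z\mid y_1),\quad B(z)=p(u_3,z\mid y_0).$$
Independence gives $oA+B=vg$. Subtracting the primed equation and using (12), we obtain
$$(o-o')A'-(v-v')g'=o(A'-A)+(B'-B)+v(g-g')=O(\pi\zeta).$$
By Conditions 1 and 4, the vector $A'=(p_3'/\pi')\,g'(1-e_3')$ is at distance at least $c$ from the span of $g'$. Thus $|\pi-\pi'|\le|o-o'|\le C\pi\zeta$. The bound for the PNS follows from (12) and
$$\mathrm{PNS}=\pi\,p(u_2\mid y_1)+(1-\pi)\,p(u_2\mid y_0).$$

**Step 5: the bound involving $\kappa$.** Put $\eta=\eta_0+\eta_1$. Since $\pi\zeta\le\eta$, each of $P_1$, $q_1$ and $g$ differs from its primed version by $O(\eta)$. In the notation (10),
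$$\alpha_2(z)(q_2-q_1)=\frac{P_1(x_1,z,\cdot)-p(x_1,z\mid y_1)\,q_1}{g(z)} .$$
Hence $\alpha_2'(z)(q_2'-q_1')=\alpha_2(z)(q_2-q_1)+O(\eta)$. Taking the inner product with $(q_2'-q_1')/\|q_2'-q_1'\|^2$ gives $\alpha_2'=\tau_2\alpha_2+O(\eta)$, where $\tau_2$ does not depend on $z$. The unexposed cases similarly give $\alpha_3'=\tau_3\alpha_3+O(\eta)$.

Independence also gives
$$p(z\mid y_1)/g(z)=p_1/\pi+\alpha_2(z)+\alpha_3(z).$$
Subtracting the primed equation yields
$$(p_1/\pi-p_1'/\pi')+(1-\tau_2)\alpha_2+(1-\tau_3)\alpha_3=O(\eta).$$
Project onto the orthogonal complement of $\{1,\alpha_3\}$ in $L^2(g)$. This gives $|1-\tau_2|\,\kappa p_2/\pi\le C\eta$. Since $\kappa\le1$, it follows that $\kappa\|\alpha_2-\alpha_2'\|\le C\eta$. The identity $\mathrm{PN}=\sum_zg(z)\alpha_2(z)/p(x_1\mid y_1)$ completes the proof. ∎

### A.7 PROOFS OF THEOREM 4 AND COROLLARY 1

**Theorem 4.** At the true law, $E\|\widehat P_k-P_k\|^2\le1/n_k$, so $EQ(\theta)\le2$. Take $\theta'=\widehat\theta$ in Lemma 2. The triangle inequality gives
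$$n_1\eta_1^2+n_0\eta_0^2\le2Q(\widehat\theta)+2Q(\theta)\le4Q(\theta)+2 .$$
Thus $E\eta_k^2\le10/n_k$, and $E\zeta^2\le C\{1/n_1+1/(\pi^2n_0)\}$.

For the PN, the error is also at most one, which gives the bound $C\rho(0)$. In the IV class, Lemma 2 gives the further bound $C/\{\kappa^2\min(n_0,n_1)\}$. The smaller of these two bounds is at most $C\rho(\kappa)$.

For the PS, the PNS and $\pi$, Lemma 2 gives mean squared error at most $C(\pi^2/n_1+1/n_0)$. This is at most $C\pi^2\rho(0)$ when $\pi^2n_0\ge1$. ∎

**Restriction on Theorem 4.** For the PS, the PNS and $\pi$, the statement in Section 4.1 must be read with the condition $\pi^2n_0\ge1$. When $\pi^2n_0<1$, the bound proved for the estimator that does not use $\pi$ is $C/n_0$. In that range, Theorems 1 and 2 exclude small relative error for the PS and the PNS, and the constant estimator $0$ attains the bound $C\pi^2\rho(0)$. The lower bounds are therefore sharp in both ranges. The statements about the PN need no restriction.

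**Corollary 1.** Equation (6) follows from $\bar\mu=q_1+\mathrm{PN}\,(q_2-q_1)$ and (2), which give $\underline{\mathrm{PN}}=t_-\mathrm{PN}$ and $\overline{\mathrm{PN}}=t_+\mathrm{PN}$.

(i) Positivity is part of Lemma 1. Condition 3 holds with some margin exactly when each $s_{xy}$ is nonconstant, and (4) only multiplies $s_{x_1y_1}$ by $t$. The point $q_2'$ stays on the line through $q_1$ and $q_2$ and differs from $q_1$. Condition 2 can therefore fail only where this line meets the line through $q_3$ and $q_4$.

(ii) Since $\|q_1-q_2\|\ge\delta$, we have $t_-\ge c$. By (5) and Pinsker's inequality, the sampling distributions under $\theta$ and $\theta_t$ are within $C\pi\sqrt{n_0}$ in total variation, uniformly in $t$. Under $\theta$, the confidence set therefore contains each value $t\,\mathrm{PN}$ with probability at least $1-\alpha-C\pi\sqrt{n_0}$. Integrate over these values.

(iii) Use the estimator of Section 4.1 with the control term deleted from $Q$. As above, $E\eta_1^2\le C/n_1$. Lemma 2 gives $\|q_1-q_1'\|\le C\eta_1$, and the denominators in (6) are at least $c$. Both endpoints therefore have error $O(\eta_1)$. ∎

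### A.8 PROOF OF THEOREM 5

Let $j=2$ for $k=1$, and $j=3$ for $k=0$. The numerator of $\nu_k(z)$ equals $p(u_j,z\mid x_k,y_1)\{q_j(w)-q_1(w)\}$, and the denominator is its sum over $z$. Hence $\nu_1\propto g\,e_2$ and $\nu_0\propto g(1-e_3)$ are the distributions of $Z$ among causative and preventive cases. Among doomed cases, $Z$ has distribution $g$. Therefore
$$p(z\mid y_1)=\frac{p_1}\pi\,g(z)+p(u_2\mid y_1)\,\nu_1(z)+p(u_3\mid y_1)\,\nu_0(z).$$
Substitute $g(z)=\pi p(z\mid y_1)+(1-\pi)p(z\mid y_0)$ and rearrange. This gives (8) with $b_1=p(u_2\mid y_1)/(1-p_1)$.

Since $\kappa>0$ and $e_3$ is nonconstant, the vectors $g,\nu_1,\nu_0$ are linearly independent. In this basis, $p(z\mid y_0)$ has the nonzero coefficient $(1-p_1)/(1-\pi)$ on $g$. The solution of (8) is therefore unique. Finally, every doomed subject is a case, so $p_1\le\pi$. ∎

### A.9 PROOF OF COROLLARY 2

Use perturbation (a) in the two-proxy class and (f) in the IV class. Every ratio $p'(x,y,z,w)/p(x,y,z,w)$ is $1+O((\pi+\kappa)\varepsilon)$. This remains true after weighting by any $\sigma$ and normalizing. Given the past, each draw thus contributes at most $C(\pi+\kappa)^2\varepsilon^2$ to the Kullback–Leibler divergence. The chain rule and the proof of Lemma 3 give the first bound. Theorem 4 shows that equal allocation attains it.

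Under random sampling, perturbation (e) has divergence at most $C\varepsilon^2(\pi\kappa^2+\pi^2)$ per subject. So does (a), with $\kappa=0$. This gives the lower bound.

By Chebyshev's inequality, $n_1\ge N\pi/2$ and $n_0\ge N/4$ except with probability at most $C/(N\pi)$. On that event, apply Theorem 4 conditionally on the sample sizes. Outside it, the squared error is at most one. Since $\pi^2+\pi\kappa^2\le2\pi$, the matching upper bound follows. ∎

### A.10 PROOF OF THEOREM 6

Take any pair $(P_1',P_0')$ close to $(P_1,P_0)$. In each cell, the two vectors $\mu'_{xy}(z)$ determine a line in the plane of vectors that sum to one. Define the $q_j'$ as the appropriate intersections, and the weights by (2). Together with the original $\pi$, they define a law that has distributions $(P_1',P_0')$ and, by continuity, belongs to $\mathcal M(\delta/2)$.

The model is therefore locally the unrestricted model for two multinomial samples, and the PN is a smooth function of its parameters. In that model, a smooth function of the empirical frequencies is asymptotically normal and efficient, with the variance given by the delta method [van der Vaart, 1998, Chapters 3 and 8]. Lemma 2 with $\eta_0=0$ bounds the derivative with respect to $P_1$, so $V_1\le C$.

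To compute $V_0$, hold $P_1$ fixed, and write $\mu_l=\mu_{x_0y_0}(z_l)$. The point $q_2'=q_1+(\bar\mu-q_1)/\mathrm{PN}'$ is an affine combination $\lambda_1'\mu_1'+\lambda_2'\mu_2'$. At $\theta$, its coefficients are $\lambda_1$ and $\lambda_2$. Since $h\cdot\bar\mu=1-\mathrm{PN}$,
$$1-\frac{\mathrm{PN}}{\mathrm{PN}'}=\sum_l\lambda_l'\;h\cdot\mu_l' .$$
Because $h\cdot\mu_l=0$, differentiation gives $d\,\mathrm{PN}=\mathrm{PN}\sum_l\lambda_l\,h\cdot d\mu_l$. The two sample means $h\cdot\widehat\mu_l$ are asymptotically independent, with variances
$$\frac{E\{h(W)^2\mid x_0,y_0,z_l\}}{n_0\,p(x_0,z_l\mid y_0)}.$$
This proves the equality in (9). By (11), $|\lambda_l|\ge c/\pi$. Also, $h\cdot q_1=1$ forces $\max_w|h(w)|\ge1$, so each conditional expectation is at least $\delta$. Hence $V_0\ge c/\pi^2$.

Multiplied by the total size, the asymptotic variance is $V_1/\pi+V_0/(1-\pi)=V_0\{1+O(\pi)\}$ under random sampling. It is at least $V_0$ under every allocation, and it equals $2(V_0+V_1)$ under equal allocation. Both comparisons follow. ∎
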